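# Reinforcement Learning in Deterministic Systems Beyond the Eluder Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wen and Van Roy proved that a deterministic system whose optimal value function lies in a known class $\mathcal Q$ can be learned with at most $\dim_{\rm E}(\mathcal Q)$ suboptimal episodes, where $\dim_{\rm E}$ is the eluder dimension. Under the same hypotheses, we replace the eluder dimension by the *certificate dimension*, which is never larger and can equal one when the eluder dimension is infinite. With finitely many actions, the new bound is exactly minimax for every architecture, in the worst case over feature maps. We also bound its distance from optimality for every individual class without ties. For continuous actions, we show that an arbitrarily small tolerance allows exponential gains. If the class is analytic in the action, regret is governed by a Littlestone dimension. If it is polynomial in the action, metric entropy suffices, which covers deep networks of the state. None of the upper bounds restricts the dynamics or the initial states.

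## 1. Introduction

Few guarantees in reinforcement learning assume only that a hypothesis class contains the optimal value function $Q^*$. The basic one is due to Wen and Van Roy [23]. In any deterministic system, their optimistic constraint propagation (OCP) is suboptimal in at most $\dim_{\rm E}(\mathcal Q)$ episodes, where $\dim_{\rm E}$ is the eluder dimension of Russo and Van Roy [19]. They give a linear class for which this is sharp. Outside linear models, however, the bound is often uninformative. Even at a fixed scale, one rectified linear unit has exponential eluder dimension [3, 11].

Later work on deterministic systems has either kept this measure or changed the assumptions. Du et al. [4] allow approximation error under an action gap, with a bound that is again linear in the eluder dimension. Mou, Wen and Chen [15] use the eluder dimension of a policy class. Ke, Zhang and Wang [9] and Mhammedi, Rakhlin and Okolo [14] obtain efficient algorithms from realizability of every policy's value function and from Bellman completeness, respectively.

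Some results reach classes of large eluder dimension. Huang et al. [8] learn polynomial families with a number of samples linear in their algebraic dimension. Their online result uses a fixed initial state and a positive-measure condition on the image of the feature map. Dong, Yang and Ma [3] obtain bounds in terms of sequential complexity, but for local optima and with a model class. Muehlebach, He and Jordan [16] also require a class of models for the dynamics.

This paper keeps the model of [23], including its arbitrary initial states, and asks what should replace the eluder dimension. Our starting point is that an agent can propagate a value backward as soon as it can certify that its own action was optimal. This can take far less information than determining all the values at a state. The resulting certificate dimension bounds the number of suboptimal episodes for every class (Theorem 1).

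Two lower bounds, both valid for randomized algorithms, limit further improvement. Theorem 2 determines the exact minimax value of every architecture over finite action sets. For minima of $k$ linear functions of $d$ features it is $(1+o(1))d^k/k!$ for fixed $k\ge2$, although the eluder dimension is infinite. Theorem 3 gives upper and lower bounds for each individual class without ties.

When values depend smoothly on a continuous action, a small random perturbation of the greedy action tests a hypothesis at all actions at once. For classes analytic in the action, this replaces the eluder dimension by a Littlestone dimension (Theorem 4). In particular, the bound $|\mathcal Q|-1$ of [23] for finite classes becomes $\log_2|\mathcal Q|$. For classes polynomial in the action, we bound the number of $\epsilon$-suboptimal episodes by metric entropy (Theorem 5). For deep networks of the state, this is nearly linear in the number of weights at fixed depth, and logarithmic in $1/\epsilon$. We know of no earlier polynomial bound for such classes under realizability alone.

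## 2. Episodic Learning in a Deterministic System

A system has a state space $\mathcal S$, an action space $\mathcal A$ and periods $t=0,\dots,H-1$. Taking action $a$ at state $x$ in period $t$ pays $R_t(x,a)$ and leads to $F_t(x,a)$. The agent knows $\mathcal S$, $\mathcal A$, $H$ and a class $\mathcal Q$. It does not know $F$, $R$ or the sequence of initial states.

As in [23], an optimal policy is assumed to exist. With $V^*_H=0$,

$$Q^*_t(x,a)=R_t(x,a)+V^*_{t+1}(F_t(x,a)),\qquad V^*_t(x)=\max_aQ^*_t(x,a).$$

If episode $j$ has states $x_t$, actions $a_t$ and rewards $r_t$, its *loss* is

$$\Delta_j=V^*_0(x_0)-\sum_tr_t=\sum_t\big[V_t^*(x_t)-Q^*_t(x_t,a_t)\big].\tag{1}$$

The episode is *suboptimal* if $\Delta_j>0$. We put $\mathrm{Regret}(T)=\sum_{j<\lfloor T/H\rfloor}\Delta_j$. If $|R_t|\le\overline R$, then $\Delta_j\le2\overline RH$. Let $\mathfrak M(\mathcal Q)$ be the infimum, over randomized algorithms, of the worst-case expected number of suboptimal episodes over systems with $Q^*\in\mathcal Q$.

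A *context* is a pair $c=(x,t)$, and we write hypotheses as functions $f(c,a)$. A *profile* at $c$ is a function $f(c,\cdot)$ with $f\in\mathcal Q$. We assume that every profile attains its maximum, since other hypotheses cannot equal $Q^*$ and may be discarded. For $\mathcal V\subseteq\mathcal Q$, let

$$\mathcal V[c,a,y]=\{f\in\mathcal V:f(c,a)=y\}.$$

The eluder dimension $\dim_{\rm E}(\mathcal V)$ is the supremum of the lengths of sequences of pairs $(c,a)$ such that, for each pair, two members of $\mathcal V$ agree at all earlier pairs and differ at that one.

## 3. Inefficient Optimism

OCP takes an action whose largest value among the remaining hypotheses is greatest. Two examples with $H=1$ show that a sharper analysis of this rule would not be enough.

**Example 1.** There are states $1,2,\dots$ and two actions. The hypothesis $f_0$ has profile $(1,0)$ everywhere. For $i\ge1$, $f_i$ differs from $f_0$ only at state $i$, where its profile is $(0,2)$.

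If $Q^*=f_0$, OCP takes the second action at every new state and is suboptimal each time. Yet the value of the first action reveals whether that action is optimal, so one suboptimal episode suffices.

**Example 2.** Let $\mathcal S=\{\pm1\}^n$ and $\mathcal A=[-1,1]$. The hypotheses are $f_0(x,a)=-a^2$ and $f_\sigma(x,a)=-a^2+2a\,\mathbf 1\{x=\sigma\}$ for $\sigma\in\mathcal S$. The indicator is a single rectified unit, $\max(\sigma\cdot x-n+1,0)$.

If $Q^*=f_0$, OCP takes $a=1$ at every new state, and its regret reaches $2^n$. A very small positive action would have given the same information at almost no cost.

## 4. Certified Value Propagation

Call $(a,y)$ *conclusive* for $(\mathcal V,c)$ if every $f\in\mathcal V[c,a,y]$ satisfies $\max_bf(c,b)=y$. In words, learning that $a$ has value $y$ proves that $a$ is optimal. If $(a,y)$ is inconclusive, then $\mathcal V[c,a,y]$ is nonempty.

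**Definition 1.** Every nonempty $\mathcal V$ has $\dim_{\rm C}(\mathcal V)\ge0$. We have $\dim_{\rm C}(\mathcal V)\ge k+1$ if there is a context $c$ such that, for every action $a$, some $y_a$ makes $(a,y_a)$ inconclusive and $\dim_{\rm C}(\mathcal V[c,a,y_a])\ge k$. We call such a $c$ a *witness*. The *certificate dimension* $\dim_{\rm C}(\mathcal V)$ is the supremum of the integers obtained in this way.

The recursion is modeled on the bandit Littlestone dimension [2], but it counts missing certificates instead of mistakes.

Suppose $\dim_{\rm C}(\mathcal V)$ is finite. By the definition, every context $c$ has an *admissible* action, meaning an action $a$ such that

$$(a,y)\text{ inconclusive}\quad\Longrightarrow\quad\dim_{\rm C}(\mathcal V[c,a,y])<\dim_{\rm C}(\mathcal V).$$

**Algorithm 1 (certified value propagation).** Start with $\mathcal V=\mathcal Q$. In each episode:

1. At each context $c_t=(x_t,t)$, take an admissible action $a_t$.
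2. After the episode, compute $y_t=r_t+\dots+r_{H-1}$ for every $t$.
3. If some $(a_t,y_t)$ is inconclusive for $(\mathcal V,c_t)$, take the last such $t$ and replace $\mathcal V$ by $\mathcal V[c_t,a_t,y_t]$.

Learning from the last uncertain period is an idea from [23]; see also the reduction in [12]. The action rule and the test for uncertainty are what change.

## 5. Sample Efficiency

### 5.1. Learning with an Arbitrary Realizable Class

**Theorem 1.** *For every class, $\dim_{\rm C}(\mathcal Q)\le\dim_{\rm E}(\mathcal Q)$. If $\dim_{\rm C}(\mathcal Q)$ is finite, then in every system with $Q^*\in\mathcal Q$, Algorithm 1 has at most $\dim_{\rm C}(\mathcal Q)$ suboptimal episodes.*

**Corollary 1.** *If also $|R_t|\le\overline R$, then $\mathrm{Regret}(T)\le2\overline RH\dim_{\rm C}(\mathcal Q)$ for all $T$.*

Theorem 1 contains the bound of [23]. In Example 1, $\dim_{\rm C}=1$ and $\dim_{\rm E}=\infty$.

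*Proof of Theorem 1.* We show by induction on $k$ that $\dim_{\rm C}(\mathcal V)\ge k$ implies $\dim_{\rm E}(\mathcal V)\ge k$. Let $c$ witness $\dim_{\rm C}(\mathcal V)\ge k\ge1$. The members of $\mathcal V$ do not all have the same profile at $c$, since a maximizer of a common profile has no inconclusive value. So two of them differ at some $(c,a)$. Prepend this pair to an eluder sequence of length $k-1$ for $\mathcal V[c,a,y_a]$, whose members all agree at $(c,a)$.

Now suppose $Q^*\in\mathcal V$ at the start of an episode, and put $y_H=0$. If $y_{t+1}=V^*_{t+1}(x_{t+1})$, then $y_t=Q^*(c_t,a_t)$. If $(a_t,y_t)$ is also conclusive, then $y_t=V_t^*(x_t)$. By backward induction, an episode without an update is optimal. An update uses the true value $Q^*(c_t,a_t)$, so it keeps $Q^*$ in $\mathcal V$. By admissibility it lowers $\dim_{\rm C}(\mathcal V)$, which can happen at most $\dim_{\rm C}(\mathcal Q)$ times. ∎

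### 5.2. Optimality of the Bound

An *architecture* is a set $\mathcal H$ of real functions on a set $\mathcal U$. A *feature map* assigns to each pair $(c,a)$ either an input in $\mathcal U$ or a known value. Each $h\in\mathcal H$ then gives a hypothesis, and we say that the resulting class is *built from* $\mathcal H$.

Let $\dim_+(\mathcal H)$ be the supremum of those $n$ for which there are $u_1,\dots,u_n\in\mathcal U$ and $h_0,\dots,h_n\in\mathcal H$ with

$$h_i(u_j)=h_0(u_j)\quad(j<i),\qquad h_i(u_i)>h_0(u_i)\qquad(1\le i\le n).\tag{2}$$

This is a one-sided form of the centered eluder dimension [5, 11]. A similar asymmetry appears in apple tasting [17].

**Theorem 2.** *Every class $\mathcal Q$ with finitely many actions that is built from $\mathcal H$ satisfies*

$$\mathfrak M(\mathcal Q)\le\dim_{\rm C}(\mathcal Q)\le\dim_+(\mathcal H).$$

*For every $\mathcal H$ and every horizon, some two-action class built from $\mathcal H$ makes all three equal.*

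The following cases, with $\mathcal U=\mathbb R^d$ and $d\ge2$, are verified in Appendix A.

- **Rectified costs.** For $h(u)=\min(\theta\cdot u,0)$, we have $\dim_+\le d$ and $\dim_{\rm E}=\infty$.
- **Concave piecewise linear values.** For $h(u)=\min_{i\le k}\theta_i\cdot u$ with $k\ge2$, we have $\binom dk\le\dim_+\le\binom{d+k}k-1$ and $\dim_{\rm E}=\infty$.

Theorem 2 takes a worst case over feature maps. To treat an individual class we need two more parameters.

The first is the Littlestone dimension [13] of the graphs of the hypotheses, called the sequential graph dimension in [7]. Put $\dim_{\rm L}(\varnothing)=-1$, and let $\dim_{\rm L}(\mathcal V)\ge0$ for nonempty $\mathcal V$. Let $\dim_{\rm L}(\mathcal V)\ge k+1$ if, for some $(c,a,y)$, both $\mathcal V[c,a,y]$ and its complement in $\mathcal V$ have dimension at least $k$. Counting leaves, and repeating the induction in Theorem 1, gives

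$$\dim_{\rm L}(\mathcal V)\le\min\{\log_2|\mathcal V|,\ \dim_{\rm E}(\mathcal V)\}.$$

We often use this consequence of the definition:

**(S)** If $0\le\dim_{\rm L}(\mathcal V)<\infty$, a subset of $\mathcal V[c,a,y]$ and a subset of its complement in $\mathcal V$ cannot both have dimension $\dim_{\rm L}(\mathcal V)$.

The second parameter is a sequential version of the decoys of Slivkins, Xu and Zuo [20]. Contexts $c_1,\dots,c_n$ form a *decoy sequence* if there are hypotheses $f_0,\dots,f_n$ such that, for every $i\ge1$, the profile $f_0(c_i,\cdot)$ has a unique maximizer $b_i$ and

$$f_i(c_j,\cdot)=f_0(c_j,\cdot)\quad(j<i),\qquad f_0(c_i,b_i)=f_i(c_i,b_i)<\max_af_i(c_i,a).\tag{3}$$

Let $\dim_{\rm D}$ be the supremum of the lengths of such sequences.

We regard a class $\mathcal F$ on $\mathcal S\times\mathcal A$ as a class of horizon one. It is *tie-free* if, at each state, either all its members have the same profile or each has a unique maximizer.

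**Theorem 3.** *Let $\mathcal F$ be tie-free with $2\le A<\infty$ actions. Put $D=\dim_{\rm D}(\mathcal F)$, $L=\dim_{\rm L}(\mathcal F)$ and $\Psi=4AL(D+1)\ln(2A(D+1))$. For every $H$,*

$$D\le\mathfrak M(\mathcal F^H)\le\dim_{\rm C}(\mathcal F^H)\le H\Psi.$$

*If all members of $\mathcal F$ agree at some state, such as a terminal state, then the shared class $\mathcal Q=\{(f,\dots,f):f\in\mathcal F\}$ satisfies $D\le\mathfrak M(\mathcal Q)\le\dim_{\rm C}(\mathcal Q)\le\Psi$.*

Since $D\le\mathfrak M(\mathcal F)$, the cost at horizon $H$ is at most of order $HAL(\mathfrak M(\mathcal F)+1)$, up to a logarithm.

The condition on ties cannot be dropped. If $\mathcal F$ consists of the indicators of single state-action pairs, then $L=1$ and $\mathfrak M(\mathcal F)\le A-1$. When the states are action strings, however, $\mathcal F^H$ contains the value functions of all combination locks. These force $(A^H-1)/2$ suboptimal episodes in expectation; compare [10].

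#### 5.2.1. A Construction for the Lower Bounds

**Lemma 1.** *Let $(x_1,0),\dots,(x_n,0)$ be a decoy sequence with hypotheses $f_0,\dots,f_n\in\mathcal Q$. Suppose that, for some state $x^\circ$, these hypotheses have the same profile at $(x^\circ,t)$ for each $t\ge1$. Then $\mathfrak M(\mathcal Q)\ge n$.*

*Proof.* In system $i$, let every transition lead to $x^\circ$, and put

$$R_t(x,a)=f_i((x,t),a)-\max_bf_i((x^\circ,t+1),b),$$

omitting the last term when $t=H-1$. Then $Q^*=f_i$. The subtracted term and all rewards observed after period $0$ do not depend on $i$. Let the initial states begin with $N$ copies of $x_1$, then $N$ copies of $x_2$, and so on.

Take an algorithm whose worst-case expected count is $\mu<\infty$. Let $E_i$ be the event that $b_i$ is its first action in every episode of block $i$. By (3), systems $0$ and $i$ give identical observations before block $i$, and within that block until another first action is taken. So $E_i$ has the same probability in both systems.

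In system $i$, this event entails $N$ suboptimal episodes, so its probability is at most $\mu/N$. In system $0$, its complement entails a suboptimal episode in block $i$. Hence $\mu\ge n(1-\mu/N)$. Let $N\to\infty$. ∎

#### 5.2.2. Proof of Theorem 2 and Outline for Theorem 3

*Proof of Theorem 2.* We show by induction that $\dim_{\rm C}(\mathcal V)\ge k$ implies $\dim_+(\mathcal V)\ge k$, viewing $\mathcal V$ as a set of functions of $(c,a)$. Let $c$ be a witness with values $y_a$, and let $b$ maximize $y_b$. Since $(b,y_b)$ is inconclusive, some $f\in\mathcal V$ and some $a$ satisfy $f(c,a)>y_b\ge y_a$. Take a sequence (2) of length $k-1$ for $\mathcal V[c,a,y_a]$, and prepend $(c,a)$ with the function $f$. This completes the induction.

A pair with a known value cannot occur in (2), so $\dim_+(\mathcal Q)\le\dim_+(\mathcal H)$. Theorem 1 gives the first inequality.

For equality, let $\mathcal S=\mathcal U\times\mathbb R$. At state $(u,w)$ in period $0$, give action $1$ the input $u$ and action $2$ the known value $w$. Give all later pairs the value $0$. Given (2), choose $h_0(u_i)<w_i<h_i(u_i)$. The states $(u_i,w_i)$ form a decoy sequence in period $0$ with $b_i=2$, so Lemma 1 applies. ∎

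For Theorem 3, we follow a chain of witnesses and guess the whole profile at each one. A weighting argument chooses the actions so that every surviving hypothesis contradicts only a few guesses. A long chain then contains a long decoy sequence. Appendix B gives the proof.

### 5.3. Learning with Classes Analytic in the Action

The combination locks show that no bound polynomial in $H$ and $\dim_{\rm L}$ holds for all classes. Such a bound does hold when the nearly greedy actions can tell profiles apart.

**Definition 2.** $\mathcal Q$ is *$(\eta,q)$-separated* if, for every context $c$ and profile $g$ at $c$, there is a finite nonempty set of actions $B=B(c,g,\eta)$ such that:

- $g(a)\ge\max g-\eta$ for all $a\in B$;
- any two distinct profiles at $c$ agree on at most $|B|/q^2$ elements of $B$.

Write $\mathcal V[c,g]=\{f\in\mathcal V:f(c,\cdot)=g\}$. Call $g$ *leading* at $c$ if $\dim_{\rm L}(\mathcal V[c,g])=\dim_{\rm L}(\mathcal V)$. By (S), at most one profile is leading.

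**Algorithm 2.** Start with $\mathcal V=\mathcal Q$. In episode $j$, put $\ell=\dim_{\rm L}(\mathcal V)$.

1. In period $t$, let $g_t$ be the leading profile at $c_t$, or any profile if none is leading. Draw $a_t$ uniformly from $B_t=B(c_t,g_t,\eta_j)$.
2. For each profile $g$ of $\mathcal Q$ at $c_t$, let $E_t(g)=\{a\in B_t:\dim_{\rm L}(\mathcal V[c_t,a,g(a)])=\ell\}$. Call $g$ a *candidate* for period $t$ if $a_t\in E_t(g)$ and $|E_t(g)|>2|B_t|/q$.
3. After the episode, set $v=0$. For $t=H-1,\dots,0$, put $y=r_t+v$ and apply the first applicable rule:
   - (a) If $\dim_{\rm L}(\mathcal V[c_t,a_t,y])<\ell$, replace $\mathcal V$ by $\mathcal V[c_t,a_t,y]$ and leave the loop.
   - (b) If $g_t$ is leading, set $v=\max g_t$.
   - (c) Replace $\mathcal V$ by $\mathcal V[c_t,g]$ for a candidate $g$, or by $\varnothing$ if there is none, and leave the loop.
4. If $\mathcal V=\varnothing$, reset $\mathcal V$ to $\mathcal Q$.

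**Theorem 4.** *Let $L=\dim_{\rm L}(\mathcal Q)<\infty$, and let $q$ be a positive integer with $\kappa=2H(L+2)/q<1$. Suppose $\mathcal Q$ is $(\eta_j,q)$-separated for every $j$. In every system with $Q^*\in\mathcal Q$, Algorithm 2 has $\Delta_j\le H\eta_j$ for all $j$ outside a random set $J$ with*

$$\mathbb E|J|\le\frac L{1-\kappa}.$$

Call $\mathcal Q$ *analytic* if the following hold.

- $\mathcal A\subseteq\mathbb R^m$ lies in the closure of its interior and in a connected open set $\Omega$.
- For some $p\ge1$, $\mathcal Q$ is contained in countably many families $\{f_\theta:\theta\in\Theta\}$ with $\Theta\subseteq\mathbb R^p$ open.
- For each family and each $c$, the map $(\theta,a)\mapsto f_\theta(c,a)$ extends to a real analytic function on $\Theta\times\Omega$.

No regularity in the state is required.

**Lemma 2.** *An analytic class is $(\eta,q)$-separated for all $\eta>0$ and all $q$.*

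Taking $q$ large and $\eta_j=\epsilon2^{-j-1}/H$ gives the following.

**Corollary 2.** *Let $\mathcal Q$ be analytic and let $\epsilon>0$. There is an algorithm such that, whenever $Q^*\in\mathcal Q$ and $|R_t|\le\overline R$,*

$$\sup_T\mathbb E\,\mathrm{Regret}(T)\le2\overline RH\big(\dim_{\rm L}(\mathcal Q)+\epsilon\big)+\epsilon.$$

Up to $\epsilon$, this is the regret bound of [23] with $\dim_{\rm L}$ in place of $\dim_{\rm E}$. The next lemma bounds the new quantity.

**Lemma 3.** *Suppose $\mathcal Q$ is contained in $N$ families with $p$ real parameters each, and that every $f_\theta(c,a)$ is a polynomial in $\theta$ of degree at most $r$, where $r\ge1$. Then $\dim_{\rm L}(\mathcal Q)\le2\log_2N+2p\log_2(6r)$.*

For analytic classes we obtain these comparisons.

- **Finite classes.** The factor $|\mathcal Q|-1$ of [23] becomes $\log_2|\mathcal Q|$.
- **Sparse linear combinations.** With $k$ active features among $K$, the factor is $O(k\log(eK/k))$. We do not need the general position condition of [23], without which $\dim_{\rm E}$ can be $K$.
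- **Polynomial networks.** With $p$ weights, $h$ hidden layers and activations of degree $s$, we have $r\le(s+1)^h$. The factor is $O(ph\log(s+1))$. The eluder dimension can be exponential in $p$, since networks with $O(n)$ weights compute the indicators $\prod_i(1+\sigma_ix_i)/2$ of Example 2.

A positive tolerance is necessary. Example 2 has $\dim_{\rm L}=1$, but its states form a decoy sequence with $b_i=0$, so $\mathfrak M\ge2^n$ by Lemma 1.

Corollary 2 is sharp within a factor of two. Take states $(i,u)\in\{1,\dots,L\}\times[-1,1]$, actions in $[-1,1]$ and unknown signs $\sigma_i$. The first action $a$ moves $(i,u)$ to $(i,a)$ for the rest of the episode and earns $\overline R\sigma_ia$ in every period. These $2^L$ value functions have $\dim_{\rm L}=L$. With uniform random signs, starting once from each $i$ gives expected regret $\overline RHL$.

#### 5.3.1. Outline for Theorem 4

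Consider the last period in which the true profile is not leading. The backward pass reaches it with the exact value of the action taken, because rule (b) propagates the maximum of the profile and not the perturbed return. Either this value lowers $\dim_{\rm L}$, or, with high probability, it identifies the true profile in a short list. In the second case, restricting to that profile lowers $\dim_{\rm L}$. Appendix C proves Theorem 4 and Lemmas 2 and 3.

### 5.4. Learning with Deep Networks of the State

Networks of rectified units need not have finite $\dim_{\rm L}$. With bounded weights and inputs, they do have small covers in the supremum norm. This is enough if the profiles are polynomials.

Let $\mathcal A\subset\mathbb R^m$ be compact and convex with nonempty interior. In this subsection actions are drawn from continuous distributions, so systems and hypotheses are assumed measurable. For an integer $k\ge1$ and $0<\epsilon\le\overline Q$, put

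$$s=\frac{\epsilon}{4k^2H\overline Q},\qquad\gamma=\Big(\frac s{32mH}\Big)^k,\qquad\rho=\frac\epsilon{12H},\qquad\delta=\frac{\rho\gamma^H}8.$$

**Algorithm 3.** Start with a finite class $\mathcal V=\mathcal N$. In each episode:

1. At $c_t$, among the profiles of members of $\mathcal V$, choose $g_t$ to maximize the number of $f\in\mathcal V$ with $\|f(c_t,\cdot)-g_t\|_\infty\le\rho$.
2. Let $b_t$ be the lexicographically first maximizer of $g_t$. Take $a_t=(1-s)b_t+sU_t$, with $U_t$ drawn independently and uniformly from $\mathcal A$.
3. After the episode, remove each $f$ for which $|f(c_t,a_t)-r_t-\max_af(c_{t+1},a)|>2\delta$ for some $t$. The maximum is read as $0$ when $t=H-1$.

**Theorem 5.** *Suppose all profiles of $\mathcal N$ are polynomials of degree at most $k$, bounded in absolute value by $\overline Q$ on $\mathcal A$. In every system with $\min_{f\in\mathcal N}\|f-Q^*\|_\infty\le\delta$, Algorithm 3 satisfies*

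$$\mathbb E\,|\{j:\Delta_j>\epsilon\}|\le4\ln|\mathcal N|.$$

**Corollary 3.** *Let $\mathcal Q=\{f_\theta:\theta\in[-1,1]^p\}$ have such profiles, with $\|f_\theta-f_{\theta'}\|_\infty\le\Lambda\|\theta-\theta'\|_\infty$ for some $\Lambda>0$. If $Q^*\in\mathcal Q$, Algorithm 3 run on a parameter grid satisfies*

$$\mathbb E\,|\{j:\Delta_j>\epsilon\}|\le4p\left[\ln\Big(1+\frac{96H\Lambda}\epsilon\Big)+kH\ln\frac{128mk^2H^2\overline Q}\epsilon\right].$$

This follows because a grid with $\lceil\Lambda/\delta\rceil$ points per coordinate gives a $\delta$-cover of $\mathcal Q$.

The corollary applies with $k=2$ to normalized advantage functions [6], which are quadratic in the action with coefficients computed by a network of the state. For rectified networks with bounded weights and inputs, $\ln\Lambda$ and $\ln\overline Q$ are linear in the depth, up to logarithmic factors. Choosing $\epsilon=\overline Q/T$ gives expected regret logarithmic in $T$. These classes include Example 2, on which OCP has exponential regret.

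#### 5.4.1. Outline for Theorem 5

A polynomial that is large somewhere on $\mathcal A$ is unlikely to be very small at the perturbed action. So a hypothesis that is wrong at one visited state is unlikely to survive unless it is also wrong at the next, by at least about $\gamma$ times as much. This cannot continue past the last period. Each episode is therefore either nearly optimal or removes a constant fraction of $\mathcal V$ in expectation. Appendix D gives the proof.

## 6. Computational Considerations

Our bounds concern the number of episodes. We do not claim that the three algorithms are computationally efficient. The first two evaluate combinatorial dimensions and, like OCP, use exact rewards. Algorithm 3 enumerates a cover. It tolerates approximation error $\delta$, but $\delta$ is exponentially small in $kH$.

## 7. Conclusion

The certificate dimension improves on the eluder dimension for every class under the hypotheses of [23], and with finitely many actions it attains the minimax value of every architecture. With continuous actions and any positive tolerance, Littlestone dimension suffices for analytic classes, and metric entropy suffices for classes polynomial in the action.

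Three questions remain. Theorem 3 leaves a gap between its two sides, and it does not characterize individual classes with ties. Theorem 5 does not cover networks that feed the action through rectified layers. Finally, it would be useful to obtain these bounds from a regression oracle.

## Appendix A. Piecewise Linear Architectures

**Rectified costs.** Suppose (2) holds with parameters $\theta_0,\dots,\theta_n$. Then $h_0(u_j)<h_j(u_j)\le0$ for every $j$. So $(\theta_i-\theta_0)\cdot u_j$ is zero for $j<i$ and positive for $j=i$. The $u_i$ are therefore linearly independent, and $n\le d$.

For the eluder dimension, take the points $(1,1/i,0,\dots,0)$, $i\ge1$. For $\tau$ slightly larger than $1/i$, the parameter $(-\tau,1,0,\dots,0)$ gives a function that vanishes at the first $i-1$ points and not at the $i$th. Comparison with the zero function gives $\dim_{\rm E}=\infty$. Minima of $k\ge2$ linear functions include these functions, so their eluder dimension is also infinite.

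**Minima of $k$ linear functions.** We encode the choice among the pieces by a product, a device used for the choice among actions in [22]. To $h(u)=\min_l\theta_l\cdot u$ associate

$$P_h(u,y)=\prod_{l=1}^k(\theta_l\cdot u-y),$$

a nonzero form of degree $k$ in $d+1$ variables. Given (2), put $w_i=(u_i,h_0(u_i))$. Then $P_{h_i}(w_j)=0$ for $j<i$ and $P_{h_i}(w_i)>0$, while $P_{h_0}$ vanishes at every $w_j$. These $n+1$ forms are linearly independent, so $n+1\le\binom{d+k}k$.

For the lower bound, take $h_0=0$. For each $k$-subset $S$ of the coordinates, take its indicator vector as an input, and let $h_S$ be the minimum of the coordinates in $S$. Then $h_S$ is $1$ at its own input and $0$ at the others, which gives (2) with $n=\binom dk$. ∎

## Appendix B. Proof of Theorem 3

**Reduction to $\mathcal F$.** Take a decoy sequence for $\mathcal F$ with hypotheses $f_i$. Lemma 1 gives both lower bounds, applied to $(f_i,f_0,\dots,f_0)$ for the product class and to $(f_i,\dots,f_i)$ for the shared class. The middle inequalities are Theorem 1.

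The shared class has the same certificate dimension as $\mathcal F$. For products,

$$\dim_{\rm C}(\mathcal V_0\times\dots\times\mathcal V_{H-1})\le\sum_t\dim_{\rm C}(\mathcal V_t).$$

This follows by induction on the sum. At $(x,t)$, take an admissible action for $\mathcal V_t$; any inconclusive value then leaves a product with a smaller sum.

It remains to prove $\dim_{\rm C}(\mathcal F)\le\Psi$. We may assume $D,L<\infty$. We may also assume $L\ge1$, since otherwise $\mathcal F$ has one member. Number the actions $1,\dots,A$.

**A chain of witnesses.** Suppose $\dim_{\rm C}(\mathcal F)\ge k$, and put $\mathcal V_0=\mathcal F$. In round $i=1,\dots,k$, take a witness $c_i$ for $\dim_{\rm C}(\mathcal V_{i-1})\ge k-i+1$. We choose an action $a_i$ as described below. The witness supplies an inconclusive value $y_i$ such that $\mathcal V_i=\mathcal V_{i-1}[c_i,a_i,y_i]$ has $\dim_{\rm C}(\mathcal V_i)\ge k-i$.

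Before choosing, define a guess $g_i(a)$ for every action. It is the value $y$ with $\dim_{\rm L}(\mathcal V_{i-1}[c_i,a,y])=\dim_{\rm L}(\mathcal V_{i-1})$ if one exists, and $0$ otherwise. Such a value is unique by (S). Call round $i$ a *hit* if $y_i=g_i(a_i)$, and a *miss* otherwise. A miss lowers $\dim_{\rm L}$, so there are at most $L$ misses. Let $n$ be the number of hits.

If $(b,g_i(b))$ is conclusive for some $b$, choose $a_i=b$. The round is then a miss, because $y_i$ is inconclusive. Consequently,

$$\text{at a hit, }(b,g_i(b))\text{ is inconclusive for }(\mathcal V_{i-1},c_i)\text{ for every }b.\tag{4}$$

In all other rounds, the action is chosen by weights.

**Weights.** For a surviving $f$, let $\nu(f)$ count the past hits $i$ with $f(c_i,\cdot)\ne g_i$. Put $M=2A^2(D+1)$. We maintain a partition of the surviving hypotheses into nonempty cells on which $\nu$ is constant, starting with one cell. A cell $U$ has weight $e^{\nu(U)/A}M^{\dim_{\rm L}(U)}$.

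Split each cell $U$ into parts. The part $U^0$ contains the hypotheses whose profile at $c_i$ is $g_i$. For $a\ge1$, the part $U^a$ contains those whose profile first differs from $g_i$ at action $a$. Any two parts are separated by one of the tests $f(c_i,a)=g_i(a)$. By (S), at most one part has dimension $\dim_{\rm L}(U)$.

Let $W$ be the current total weight. Let $W_a$ be the total weight of the nonempty parts with index $a$, computed with the current values of $\nu$. Then

$$W_0+W_1+\dots+W_A\le(1+A/M)W.$$

Choose $a_i\in\{1,\dots,A\}$ to maximize $W_a$.

After a miss, intersect the old cells with $\mathcal V_i$. The total weight does not increase. After a hit, the new cells are the nonempty intersections of the parts with $\mathcal V_i$. The parts with index $a_i$ disappear, and $\nu$ rises by one on the other parts with positive index. Since $e^{1/A}(1-1/A)\le1$, the new total is at most

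$$W_0+e^{1/A}(1-1/A)\sum_{a\ge1}W_a\le(1+A/M)W.$$

The total weight thus never exceeds $M^Le^{nA/M}$. Each cell weighs at least $e^{\nu/A}$, so at all times every surviving $f$ satisfies

$$\nu(f)\le\beta:=AL\ln M+nA^2/M.\tag{5}$$

**Extracting decoys.** Fix $f_0\in\mathcal V_k$. Discard the hits with $f_0(c_i,\cdot)\ne g_i$. By (5), there are at most $\beta$ of them.

Consider a remaining hit $i$. The profiles at a witness are not all equal, so $g_i=f_0(c_i,\cdot)$ has a unique maximizer $b_i$. By (4), some $f_i\in\mathcal V_{i-1}$ satisfies

$$f_0(c_i,b_i)=f_i(c_i,b_i)<\max_af_i(c_i,a).$$

By (5), the profile of $f_i$ differs from that of $f_0$ at no more than $\beta$ earlier remaining hits.

Select the last remaining hit $i$, and delete it together with those earlier hits. Repeat until none remain. The selected contexts, in their original order, satisfy (3). There are at most $D$ of them, and each selection deletes at most $\beta+1$ hits. Hence

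$$n\le\beta+D(\beta+1)=(D+1)AL\ln M+n/2+D.$$

Using $2D+L\le AL(D+1)$, we conclude that

$$k\le n+L\le AL(D+1)(2\ln M+1)\le4AL(D+1)\ln(2A(D+1)).\qquad∎$$

## Appendix C. Proofs of Theorem 4 and Lemmas 2 and 3

### C.1. Proof of Theorem 4

All random draws have finite support. For a fixed system there are only countably many finite histories, so no measurability assumption is needed.

Let $g_t^*=Q^*(c_t,\cdot)$. Call period $t$ *risky* if $g^*_t$ is not leading. This is determined before $a_t$ is drawn. Let $J$ be the set of episodes containing a risky period. Outside $J$, we have $g_t=g_t^*$ for all $t$, so (1) gives $\Delta_j\le H\eta_j$.

Say that a *slip* occurs in period $t$ if $a_t\in E_t(g_t^*)$ but the set of candidates is not $\{g_t^*\}$.

**Slips are unlikely.** By (S), two profiles $g\ne g'$ agree on $E_t(g)\cap E_t(g')$. This intersection therefore has at most $|B_t|/q^2$ elements.

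Let $G$ be the set of profiles with $|E_t(g)|>2|B_t|/q$. As in the Johnson bound for list decoding, $|G|<q$. Otherwise the union of $q$ of these sets would have more than

$$2|B_t|-\binom q2|B_t|/q^2>|B_t|$$

elements.

If $g_t^*\notin G$, then $a_t\in E_t(g^*_t)$ with probability at most $2/q$. If $g^*_t\in G$, a slip requires $a_t\in E_t(g_t^*)\cap E_t(g)$ for another $g\in G$, which has probability at most $1/q$. So, given the past, a slip has probability at most $2/q$.

If the period is not risky, then $E_t(g_t^*)=B_t$. The intersection bound and $q>2$ give $G=\{g_t^*\}$, so no slip occurs. None of this assumes that $Q^*\in\mathcal V$.

**Episodes without slips.** Suppose the backward pass reaches period $t$ with $v=V^*_{t+1}(x_{t+1})$. Then $y=g_t^*(a_t)$. There are three cases.

- If $t$ is not risky, rule (b) applies and sets $v=V_t^*(x_t)$.
- If $t$ is risky and $a_t\notin E_t(g_t^*)$, rule (a) applies with the true value.
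- If $t$ is risky and $a_t\in E_t(g^*_t)$, then $g_t^*$ is the only candidate. A leading profile would be another candidate, so none exists. Rule (c) applies with $g=g^*_t$.

By backward induction, an episode without slips never removes $Q^*$ from $\mathcal V$. If it belongs to $J$, it updates $\mathcal V$.

**Counting.** Consider the first $n$ episodes. Let $J_n$ be the number of them in $J$, and let $Z_n$ be the number of slips.

Every update lowers $\dim_{\rm L}(\mathcal V)$. For rule (a) this is the test itself, and for rule (c) it holds because no profile is leading. Each reset requires that $Q^*$ was removed since the previous reset, so there are at most $Z_n$ resets. There are therefore at most $L+(L+1)Z_n$ updates. Each episode of $J$ has an update or a slip, so

$$J_n\le L+(L+2)Z_n.$$

There are at most $HJ_n$ risky periods, which gives $\mathbb EZ_n\le(2H/q)\,\mathbb EJ_n$. Hence $\mathbb EJ_n\le L+\kappa\,\mathbb EJ_n$. Rearrange and let $n\to\infty$. ∎

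### C.2. Proof of Lemma 2

The argument is that of Sontag's theorem that $2p+1$ generic experiments distinguish the members of an analytic family [21].

Fix $c$ and two of the families, possibly the same one. For $\vartheta=(\theta,\theta')$, put $h(\vartheta,a)=f_\theta(c,a)-f_{\theta'}(c,a)$. Suppose $h(\vartheta,\cdot)$ is not identically zero but vanishes at $a$. Since $\Omega$ is connected, it vanishes there to finite order. So for some multi-index $\alpha$,

$$\partial_a^\alpha h(\vartheta,a)=0,\qquad\nabla_a\partial_a^\alpha h(\vartheta,a)\ne0.\tag{6}$$

Put $w=2p+1$ and fix $\alpha_1,\dots,\alpha_w$. Consider the tuples $(\vartheta,a_1,\dots,a_w)$ for which each $a_i$ satisfies (6) with $\alpha_i$. The $w$ equations have independent gradients, since only the $i$th involves $a_i$. These tuples form a manifold of dimension $2p+wm-w=wm-1$, whose projection to $\Omega^w$ has measure zero.

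Take the countable union over multi-indices and pairs of families. Outside a null subset of $\Omega^w$, no two distinct profiles agree at all of $a_1,\dots,a_w$.

Now fix a profile $g$. By continuity and the assumption on $\mathcal A$, the set $\{a\in\mathcal A:g(a)\ge\max g-\eta\}$ contains a ball. Almost every choice of $2pq^2$ points in this ball consists of distinct points and has no $w$-subtuple in the null set. Let $B$ be such a choice. Distinct profiles agree on at most $2p=|B|/q^2$ of its points. ∎

### C.3. Proof of Lemma 3

We adapt the zero-pattern argument of Rónyai, Babai and Ganapathy [18] to trees. If $\dim_{\rm L}(\mathcal Q)\ge\ell$, there is a complete binary tree of depth $\ell$ whose nodes ask whether $f(c,a)=y$, with a consistent hypothesis at each leaf. Some family supplies at least $2^\ell/N$ of the leaves.

For each such leaf $u$, let $\theta_u$ be its parameter. Let $P_u(\theta)$ be the product of $f_\theta(c,a)-y$ over the nodes on its path that are answered "no". Then $P_u(\theta_u)\ne0$.

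Order the leaves lexicographically, with "yes" first. If $u'<u$, the factor at the node where their paths separate gives $P_u(\theta_{u'})=0$. The $P_u$ are thus linearly independent polynomials of degree at most $\ell r$. Using $1+z\le2^{1+z/2}$ for $z\ge0$,

$$2^\ell\le N\binom{p+\ell r}p\le N\big(er(1+\ell/p)\big)^p\le N(2er)^p\,2^{\ell/2}.$$

Taking logarithms proves the lemma. ∎

## Appendix D. Proof of Theorem 5

We use two classical inequalities for a real polynomial $P$ of degree at most $k$.

- **Markov.** If $|P|\le\overline Q$ on $[0,1]$, then $|P'|\le2k^2\overline Q$ there.
- **Remez, in the form of Brudnyi and Ganzburg [1].** If $K\subset\mathbb R^m$ is a convex body and $E\subseteq K$ is measurable with $\mathrm{vol}(E)=\lambda\,\mathrm{vol}(K)>0$, then $\sup_K|P|\le(4m/\lambda)^k\sup_E|P|$.

**The perturbed action.** Markov's inequality on the segment from $b_t$ to $U_t$ gives

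$$g_t(a_t)\ge\max g_t-2k^2\overline Qs=\max g_t-\frac\epsilon{2H}.\tag{7}$$

Write $\|P\|=\sup_{\mathcal A}|P|$. We claim that, given the past, every polynomial $P$ of degree at most $k$ satisfies

$$\Pr\big(|P(a_t)|<\gamma\|P\|\big)\le\frac1{2H}.\tag{8}$$

The action is uniform on $K=(1-s)b_t+s\mathcal A$. This set contains the initial fraction $s$ of every segment from $b_t$ to a point of $\mathcal A$. The one-dimensional Remez inequality therefore gives $\|P\|\le(4/s)^k\sup_K|P|$.

Suppose the event in (8) has probability $\lambda>0$. Then $\|P\|>0$, and the Remez inequality on $K$ gives

$$\|P\|\le\Big(\frac{16m}{s\lambda}\Big)^k\gamma\|P\|.$$

So $\lambda\le16m\gamma^{1/k}/s=1/(2H)$, as claimed.

**Good episodes.** Fix $f^\circ\in\mathcal N$ with $\|f^\circ-Q^*\|_\infty\le\delta$. By the Bellman equation, $f^\circ$ is never removed. Within an episode, put $e_t(f)=\|f(c_t,\cdot)-f^\circ(c_t,\cdot)\|$ and $e_H(f)=0$. Call period $t$ *good* if $e_t(f)\le\rho$ for more than half of the $f\in\mathcal V$.

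In a good period, the choice of $g_t$ ensures that more than half of $\mathcal V$ is also within $\rho$ of $g_t$ at $c_t$. The two majorities intersect, so

$$\|g_t-Q^*(c_t,\cdot)\|\le2\rho+\delta\le3\rho.$$

By (7), the period contributes at most $6\rho+\epsilon/(2H)=\epsilon/H$ to (1). An episode with $\Delta_j>\epsilon$ must therefore contain a period that is not good. Call such an episode *bad*.

**Bad episodes.** Let $\tau$ be the first period that is not good, and condition on the history just before $a_\tau$ is drawn. At least half of the $f\in\mathcal V$ have $e_\tau(f)>\rho$. Fix one of them.

By (8) and a union bound, with probability at least $1/2$,

$$|f(c_t,a_t)-f^\circ(c_t,a_t)|\ge\gamma e_t(f)\qquad\text{for all }t\ge\tau.\tag{9}$$

If $f$ survives the episode, comparing its residuals with those of $f^\circ$ gives

$$|f(c_t,a_t)-f^\circ(c_t,a_t)|\le4\delta+e_{t+1}(f).$$

Together with (9) and $\gamma\le1/2$, this would imply

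$$e_\tau(f)\le4\delta\sum_{i=1}^{H}\gamma^{-i}\le8\delta\gamma^{-H}=\rho,$$

a contradiction. So $f$ is removed with probability at least $1/2$.

Let $\mathcal V'$ be the class after the episode. Under the same conditioning, $\mathbb E|\mathcal V'|\le\frac34|\mathcal V|$. Jensen's inequality gives

$$\mathbb E\ln\frac{|\mathcal V|}{|\mathcal V'|}\ge\ln\frac43>\frac14.$$

These logarithms are nonnegative in every episode, and their sum over all episodes is at most $\ln|\mathcal N|$. The expected number of bad episodes is therefore at most $4\ln|\mathcal N|$. ∎
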